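# The Number of Terms in Sums of M♮-convex Functions and Convolutions of L♮-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, M-convex function, L-convex function, Minkowski decomposition.

**Abstract**

We ask how many terms may be needed to represent a finite sum of M♮-convex functions whose effective domain lies in $\{0,\dots,N\}^n$. One term suffices for $n\le2$. For every fixed $n\ge3$ the worst case is of order $N^n$, so the bound from Carathéodory's theorem is tight up to a factor depending on $n$. For finite convolutions of L♮-convex functions, with the same restriction on the domain, $\sqrt n\,N$ terms suffice. Here the worst case is exactly $N+1$ for $n=3$ and $N\ge2$, and exactly $nN/(q+1)$ if $n=q^2+q+1$, $q$ is a prime power, and $q+1$ divides $N$. We also show that $\mathrm M_2^\natural$-convexity in three variables cannot be recognized from the restrictions to cubes of any fixed size.

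## 1 Introduction

Ordinary convexity is preserved by addition and by infimal convolution. On the integer lattice these two properties are divided between two classes: L♮-convexity is preserved by addition, and M♮-convexity by convolution [6].

Murota–Shioura [8] examined what happens when the other operation is applied. A sum of two M♮-convex functions ("$\mathrm M_2^\natural$-convex") and a convolution of two L♮-convex functions ("$\mathrm L_2^\natural$-convex") are still integrally-convex. A third term, however, leads out of these classes [8, Examples 4.6, 4.12]. The later accounts by Murota [7] and Moriguchi–Murota [5] also work with the two-term classes. One may hope to recover closedness by allowing more terms, their number depending only on the dimension. For intersections of M♮-convex sets this does succeed (Remark 3.3).

Several related questions have been studied. Fekete–Firla–Spille [3] and Kashiwabara–Okamoto–Uno [4] bounded the number of matroids whose intersection is a given independence system. Balkanski–Paes Leme [1] proved limits on building gross substitutes set functions as sums of matroid rank functions. In these works the domain lies in $\{0,1\}^n$, so the number of terms can grow only with the dimension. Early–Kühne–Monin [2] studied when a Minkowski sum of alcoved (that is, L♮-convex) polytopes is again alcoved, which asks when one term suffices. We know of no earlier lower bound that is unbounded in a fixed dimension.

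In this paper we show that, for functions of three or more variables, no number of terms restores closedness. We construct a single M♮-convex function such that a sum of any $k$ distinct translates of it, taken from a fixed sublattice of full rank, is not a sum of fewer than $k$ M♮-convex functions (Theorem 3.1). Hence, in fixed dimension, the number of terms needed on a cube can be proportional to the number of its lattice points (Theorem 3.2). The same construction shows that $\mathrm M_2^\natural$-convexity is not a local property (Theorem 3.4). For convolution the growth is only linear in the side of the cube, and we find the exact value in infinitely many dimensions (Theorem 4.5). Table 1 collects the bounds.

**Table 1:** Largest number of terms needed when the effective domain lies in $[0,N]^n$

| | sum of M♮-convex | convolution of L♮-convex |
|---|---|---|
| $n\le2$ | $1$ | $1$ |
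| $n=3$, $N\ge2$ | $\Theta(N^3)$ | $N+1$ |
| fixed $n\ge3$, $N\ge2$ | $\Theta(N^n)$ | between $N+1$ and $\sqrt n\,N$ |

Section 2 contains definitions and a local obstruction common to both problems. Addition is treated in Section 3 and convolution in Section 4. The longer proofs are given in Section 5.

## 2 Definitions and Basic Facts

Let $V=\{1,\dots,n\}$. For $X\subseteq V$ we write $\chi_X$ for the characteristic vector, with $\chi_i=\chi_{\{i\}}$, and put $x(X)=\langle\chi_X,x\rangle$. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. All functions $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ are assumed to have a nonempty effective domain $\operatorname{dom}f$.

Put $\chi_0=\mathbf 0$. A function $f$ is *M♮-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is $j$ with $j=0$ or $x_j<y_j$ such that
$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$
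It is *L♮-convex* if
$$f(x)+f(y)\ge f(\lfloor (x+y)/2\rfloor)+f(\lceil (x+y)/2\rceil)\qquad(x,y\in\mathbf Z^n).$$
A set has either property if its indicator function does. When $\operatorname{dom}f$ is bounded, $\overline f$ denotes the convex closure of $f$, and
$$f^*(x)=\max_a\{\langle a,x\rangle-f(a)\}\qquad(x\in\mathbf R^n).$$

We use the following known facts [6, 8].

- **(F1)** An M♮-convex function extends to a convex function. Its effective domain and its set of minimizers, if nonempty, are M♮-convex sets. M♮-convexity is preserved by positive multiples, integer translations, addition of affine functions, and restriction to boxes.
- **(F2)** An L♮-convex function is submodular. If it is integer-valued with bounded domain, then $f^*$ restricted to $\mathbf Z^n$ is M♮-convex.
- **(F3)** A function $\sum_X\varphi_X(x(X))$ is M♮-convex if the $\varphi_X$ are convex and any two of the sets $X$ are nested or disjoint.
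- **(F4)** A convolution of M♮-convex functions with bounded domains is M♮-convex. A sum of two M♮-convex functions is integrally-convex, that is, the extension obtained by taking convex closures on unit cubes is convex.
- **(F5)** For $n=2$, $f(x_1,x_2)$ is M♮-convex if and only if $f(x_1,-x_2)$ is L♮-convex (see [5, Remark 3.1], stated there through multimodularity).

Let $\mu(f)$ be the least $k\ge1$ such that $f$ is a sum of $k$ M♮-convex functions. Let $\lambda(f)$ be the least $k\ge1$ such that $f$ is a convolution of $k$ L♮-convex functions, where
$$(f_1\square f_2)(x)=\inf_y\{f_1(y)+f_2(x-y)\}.$$
The terms need not be integer-valued. For an integer $N\ge1$, let $\mu(n,N)$ and $\lambda(n,N)$ be the suprema of the finite values of $\mu(f)$ and $\lambda(f)$ over all $f$ with $\operatorname{dom}f\subseteq[0,N]^n$.

The hyperplanes on which some $a_i$ or $a_i-a_j$ is an integer cut $\mathbf R^n$ into the *standard triangulation*, which is unimodular. A *simplex* will mean the vertex set of one of its simplices. Equivalently, it is a nonempty set of lattice points whose pairwise differences have the form $\pm\chi_X$. For a finite set $\sigma\subset\mathbf R^n$ we put
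$$m_\sigma(u)=\max_{a\in\sigma}\langle a,u\rangle,\qquad \sigma^u=\{a\in\sigma\mid\langle a,u\rangle=m_\sigma(u)\}.$$

Points $p_1,\dots,p_k$ are *in general position* for polytopes $Q_1,\dots,Q_k$ if the following holds. Whenever faces of $Q_1,\dots,Q_k$ have direction spaces $U_1,\dots,U_k$ whose sum is not direct, there are $u_j\in U_j$ with
$$\sum_ju_j=\mathbf 0,\qquad\sum_j\langle u_j,p_j\rangle\ne0. \tag{2.1}$$
This condition holds outside finitely many hyperplanes of $(\mathbf R^n)^k$ and is invariant under positive scaling.

Sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X-Y$ and $Y-X$ are nonempty. Edges parallel to $\chi_X$ and $\chi_Y$ are then also said to cross. A function $h$ has a *crossing* at $z$ if, in a neighborhood of $z$,
$$h(x)=\langle p,x\rangle+\gamma+\alpha|x(X)-z(X)|+\beta|x(Y)-z(Y)| \tag{2.2}$$
with $\alpha,\beta>0$ and crossing sets $X,Y$.

**Lemma 2.1** *Let $\operatorname{dom}f$ be bounded.*
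(i) *If $f$ is M♮-convex, then $\overline f$ has no crossing.*
(ii) *If $f$ is L♮-convex, then $f^*$ has no crossing.*

*Proof.* (i) Suppose that $\overline f$ satisfies (2.2). The M♮-convex set $\arg\min(f-\langle p,\cdot\rangle)$ then has the direction space $W=\{u\mid u(X)=u(Y)=0\}$. By the exchange property, $W$ is spanned by vectors of the forms $\chi_i$ and $\chi_i-\chi_j$. Every such vector in $W$ satisfies $u(X\cap Y)=0$. But $\chi_i-\chi_j-\chi_l\in W$ for $i\in X\cap Y$, $j\in X-Y$, $l\in Y-X$, a contradiction.

(ii) Suppose that $f^*$ satisfies (2.2). The convex hull of the maximizers defining $f^*(z)$ is then a parallelogram $a+[0,2\alpha]\chi_X+[0,2\beta]\chi_Y$. By submodularity, the componentwise minimum of $a+2\alpha\chi_X$ and $a+2\beta\chi_Y$ is a maximizer. This point is $a+2\min(\alpha,\beta)\chi_{X\cap Y}$, which is not in the plane of the parallelogram. □

## 3 Addition of M♮-convex Functions

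Our main construction gives sums in which no terms can be merged or rearranged.

**Theorem 3.1** *For every $n\ge3$ there exist an M♮-convex function $g:\mathbf Z^n\to\mathbf Z$ and positive integers $s,K$ with the following property. Let $m\ge1$ be an integer, let $P\subseteq[-m,m]^n\cap\mathbf Z^n$ be nonempty, and put*
$$f_P(x)=\sum_{p\in P}g(x-sp).$$
*Let $B$ be $[-Km,Km]^n$ or $\mathbf R^n$. In every representation of $f_P+\delta_B$ as a finite sum of M♮-convex functions, each term agrees on $B\cap\mathbf Z^n$ with an affine function plus $c\,g(x-sp)$, for a single $p\in P$ and some $c\ge0$. Moreover,*
$$\mu(f_P+\delta_B)=|P|.$$

*Proof.* See Section 5.1. □

In particular, $\mu$ takes every positive integer value on functions $\mathbf Z^3\to\mathbf Z$. Since $P$ may fill a whole cube, we also obtain the order of growth.

**Theorem 3.2** *For $n\le2$ we have $\mu(n,N)=1$. For every $n\ge3$ there is $c_n>0$ such that*
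$$c_nN^n\le\mu(n,N)\le(N+1)^n\qquad(N\ge1).$$

*Proof.* For $n\le2$, M♮-convexity is preserved by addition. This is clear for $n=1$ and follows from (F5) for $n=2$.

For the upper bound, let $f=\sum_if_i$ and $S=\operatorname{dom}f$. By Carathéodory's theorem for cones in $\mathbf R^S$, the function $f$ agrees on $S$ with a sum of at most $|S|$ positive multiples of the $f_i$. If this sum is empty, use the zero function as one term. For each lattice point $x\in[0,N]^n-S$, add a term $\delta_{\operatorname{dom}f_i}$ with $f_i(x)=+\infty$. Restricting all terms to $[0,N]^n$ gives a representation of $f$ with at most $(N+1)^n$ terms.

For the lower bound take $c_n=(2K)^{-n}$. We may assume $N\ge2K$. Apply Theorem 3.1 with $m=\lfloor N/(2K)\rfloor$ and $P=[-m,m]^n\cap\mathbf Z^n$, and translate the box into $[0,N]^n$. This gives $\mu(n,N)\ge(2m+1)^n\ge c_nN^n$. □

We have made no attempt to optimize $c_n$.

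**Remark 3.3** This growth cannot be seen on indicator functions. An M♮-convex set is described by lower and upper bounds on the sums $x(X)$ [6]. Hence so is any finite intersection $S$ of such sets. By (F3), the bounds for a single $X$ define an M♮-convex set. Thus $\mu(\delta_S)\le2^n$, however large $S$ is. □

The M♮-convexity of a finite-valued function can be checked by local exchanges [6, Chapter 6]. No test of this kind exists for sums of two.

**Theorem 3.4** *For all integers $k\ge1$ and $R\ge2$ there is an integrally-convex function $f:\mathbf Z^3\to\mathbf Z$ with $\mu(f)=k$ whose restriction to every cube $x+\{0,\dots,R\}^3$, $x\in\mathbf Z^3$, is $\mathrm M_2^\natural$-convex.*

*Proof.* See Section 5.2. □

## 4 Convolution of L♮-convex Functions

The widths of effective domains add up under convolution. This limits the number of terms much more strongly.

**Theorem 4.1** *We have $\lambda(n,N)=1$ for $n\le2$, and $\lambda(3,N)\le N+1$. For every $n$,*
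$$\lambda(n,N)\le\max_{t\in\{1,\dots,n\}}\min\{tN,\ nN/t\}\le\sqrt n\,N. \tag{4.1}$$

*Proof.* The case $n\le2$ follows from (F4) and (F5).

Let $f=f_1\square\cdots\square f_k$ with L♮-convex terms and $\operatorname{dom}f\subseteq[0,N]^n$. After translating the terms and $f$, we may assume $\mathbf 0\in\operatorname{dom}f_i$ for all $i$. Let $S_i$ be the set of coordinates that are not constant on $\operatorname{dom}f_i$. Each coordinate belongs to at most $N$ of the $S_i$. The convolution of terms with pairwise disjoint $S_i$ is their direct sum, and is L♮-convex. In particular, terms with $S_i=\emptyset$ can be absorbed into any other.

Color the nonempty $S_i$ greedily in order of decreasing size, giving different colors to intersecting sets. A set of size $t$ meets at most $t(N-1)$ others. It has at most $nN/t-1$ predecessors, since $\sum_i|S_i|\le nN$. Merging the terms of each color proves (4.1).

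Let $n=3$, and let $r\le N$ be the number of terms with $S_i=V$. If $r\le N-2$, merge the others into at most three terms, one for each coordinate plane. If $r\ge N-1$, the other sets $S_i$ are pairwise disjoint and their terms merge into one. In both cases at most $N+1$ terms remain. □

The lower bounds rest on the following criterion.

**Lemma 4.2** *Let $\Delta_1,\dots,\Delta_k$ be simplices of positive dimension and $p_1,\dots,p_k\in\mathbf R^n$. Suppose that for all $i\ne j$ there is $z\in\mathbf R^n$ such that $\Delta_i^{z-p_i}$ and $\Delta_j^{z-p_j}$ are crossing edges. Then some integer-valued function $f$ with $\operatorname{dom}f=\Delta_1+\dots+\Delta_k$ has $\lambda(f)=k$.*

*Proof.* See Section 5.3. □

**Example 4.3** For $n=3$ and $N\ge2$, as many as $N+1$ terms can be necessary. Take the three edges $\{\mathbf 0,\chi_X\}$ with $|X|=2$, each with $p=\mathbf 0$. These are the sets of [8, Example 4.12], and any two of them satisfy the hypothesis of Lemma 4.2 at $z=\mathbf 0$. Add $N-2$ copies of
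$$\Delta=\{(0,0,0),(1,0,0),(1,1,0),(1,1,1)\},$$
with $p_j=j(1,-1,1)$ for $j=1,\dots,N-2$.

At $z=t(1,-1,1)$, the set $\Delta^{z-p_j}$ is an edge parallel to $(1,1,0)$ if $t<j$, and an edge parallel to $(0,1,1)$ if $t>j$. For copies $i<j$, take $i<t<j$. For copy $j$ and the edge with $X=\{2,3\}$ or $\{1,3\}$, take $t=0$. For copy $j$ and $X=\{1,2\}$, take $t>j$. Thus Lemma 4.2 applies, and the sum of the $N+1$ simplices lies in $[0,N]^3$. □

**Example 4.4** Projective planes attain the first bound in (4.1). Let $V$ be the point set of a projective plane of order $q\ge2$, and let $q+1$ divide $N$. On each line $X$ choose distinct points $i,j,l$. Take $N/(q+1)$ copies of
$$\Delta_X=\{\mathbf 0,\chi_i,\chi_{X-\{j\}},\chi_X\},$$
the $t$-th copy having $p=t(\chi_i-\chi_l+\chi_j)-(N+1)\chi_j$. Two copies on the same line satisfy the hypothesis of Lemma 4.2 at the midpoint of their vectors $p$, where the two edges are parallel to $\chi_{X-\{i\}}$ and $\chi_{X-\{j\}}$.

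For a copy on $X$, we have $\Delta_X^{z-p}=\{\mathbf 0,\chi_X\}$ exactly when
$$z(X)=p(X),\qquad z_i<p_i,\qquad z_j>p_j. \tag{4.2}$$
For any given $v\in X$, this system has a solution with $z_v=0$. If $v\in\{i,j\}$, put $z_i=z_j=0$, which is allowed since $p_j<0<p_i$, and adjust $z_l$. Otherwise take $z_i$ very negative and $z_j$ correspondingly large.

Distinct lines $X,Y$ cross and share exactly one point $v$. Hence the systems (4.2) for a copy on $X$ and a copy on $Y$ have a common solution, and Lemma 4.2 applies. There are $nN/(q+1)$ simplices. Their sum lies in $[0,N]^n$, since each point is on $q+1$ lines. □

**Theorem 4.5**
(i) *For $N\ge2$ we have $\lambda(3,N)=N+1$, and $N+1\le\lambda(n,N)\le\sqrt n\,N$ for all $n\ge3$.*
(ii) *If $q$ is a prime power, $n=q^2+q+1$, and $q+1$ divides $N$, then $\lambda(n,N)=nN/(q+1)$.*
(iii) *If $n\to\infty$ and $N/\sqrt n\to\infty$, then $\lambda(n,N)=(1+o(1))\sqrt n\,N$.*

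*Proof.* The quantity $\lambda(n,N)$ is nondecreasing in $N$. It is also nondecreasing in $n$: if $\operatorname{dom}f$ lies in a coordinate subspace, all terms of a representation can be translated into that subspace. So (i) follows from Theorem 4.1 and Example 4.3.

For (ii), the minimum in (4.1) is at most $qN<nN/(q+1)$ when $t\le q$, and at most $nN/(q+1)$ when $t\ge q+1$. Example 4.4 gives equality.

For (iii), the prime number theorem gives a prime $q=(1-o(1))\sqrt n$ with $q^2+q+1\le n$. By (ii) and monotonicity, $\lambda(n,N)\ge(q^2+q+1)\lfloor N/(q+1)\rfloor$. □

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We construct a polyhedral convex function $G$ with two properties. Any two distinct integer translates of $G$ produce a crossing (Lemma 5.3). A sum of integer translates of $G$ has only the obvious convex summands (Lemma 5.5). The function $g$ will be a dilation of $G$.

**The polytope.** Put $w_0=\mathbf 0$ and $w_j=\chi_{\{1,\dots,j\}}$. Arrange $0,1,\dots,n$ on a cycle, and call a nonempty set of consecutive elements an *arc*. Define
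$$Q_0=\sum_{I\text{ an arc}}\operatorname{conv}\{w_j\mid j\in I\}.$$
With the unit vectors of $\mathbf R^{n+1}$ in place of the $w_j$, this sum is the cyclohedron. It is a simple $n$-dimensional polytope in a hyperplane $t_0+\dots+t_n=\text{const}$, and its facets are given by bounds on $t(I)$ for the proper arcs $I$ [10, Sections 7, 8].

The coordinates $a_i=t_i+\dots+t_n$ identify the cyclohedron with $Q_0$. Hence $Q_0$ is a simple lattice polytope whose facet normals have the forms $\pm\chi_i$ and $\chi_i-\chi_j$ (see also [2]). Every positive integer multiple of $Q_0$ is therefore triangulated by the standard triangulation.

Let $Q$ be a large integer multiple of $Q_0$. Put $A=Q\cap\mathbf Z^n$, and let $T$ be the set of simplices contained in $A$. We take the multiple so large that:

- **(Q1)** $Q$ has an interior lattice point $a^\circ$.
- **(Q2)** For each $\sigma\in T$, the facets of $Q$ that meet $\sigma$ have linearly independent normals.

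For (Q2), note that by compactness the facets of $Q_0$ meeting a set of sufficiently small diameter have a common point, and that $Q_0$ is simple.

**Lemma 5.1** *Let $\sigma\in T$ be a common facet of two $n$-simplices of $T$, with normal $r\neq\mathbf 0$. Then there are $a\in\sigma$ and $w\in\{0,1\}^n$ with $a\pm w\in A$ and $\langle w,r\rangle\ne0$.*

*Proof.* For $a\in\sigma$, let $W_a$ be the span of the normals of the facets of $Q$ containing $a$. No facet contains $\sigma$, so (Q2) gives $\bigcap_{a\in\sigma}W_a=\{\mathbf 0\}$. Choose $a$ with $r\notin W_a$.

The space $W_a^\perp$ is defined by equations $u_i=0$ and $u_i=u_j$, so it is spanned by $\{0,1\}$-vectors. One of them, $w$, is not orthogonal to $r$. Adding $\pm w$ preserves the facet inequalities that are tight at $a$. The others have slack at least $1$ and change by at most $1$. □

**The function $G$.** Consider the functions $\ell:A\to\mathbf R$ whose piecewise-linear interpolation on $T$ is convex and has exactly the $n$-simplices as its domains of linearity. They form an open cone. It is nonempty, as it contains $\sum_ia_i^2+\sum_{i<j}(a_i-a_j)^2$.

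Each such $\ell$, extended by $+\infty$, is L♮-convex. Indeed, for $a,b\in A$ the two roundings of $(a+b)/2$ form a vertex or an edge of $T$ with midpoint $(a+b)/2$.

For $z\in\mathbf R^n$, let $\Gamma_z$ be the graph on $A$ formed by the edges $\{a,b\}\in T$ with
$$\langle a-b,z\rangle-\ell(a)+\ell(b)\in\mathbf Z.$$
Every clique of $\Gamma_z$ is a simplex of $T$. Let $D$ be the diameter of $Q$ in the maximum norm. We fix a rational $\ell$ in the above cone such that:

- **(G1)** $\varepsilon:=\max_a|\ell(a)|<1/(20D)$.
- **(G2)** For every $z$, the edge vectors $a-b$ of any forest in $\Gamma_z$ are linearly independent.

To obtain (G2), fix a nontrivial integer relation $\sum\nu_{ab}(a-b)=\mathbf 0$ for each forest of edges of $T$ with dependent edge vectors. The expression $\sum\nu_{ab}(\ell(a)-\ell(b))$ is a nonzero linear form in $\ell$, because the edges with $\nu_{ab}\neq0$ form a forest with a leaf. If the forest lies in some $\Gamma_z$, this form takes an integer value. So it suffices to choose $\ell$ at which these finitely many forms are all nonintegral.

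Put $G=\ell^*$, and let $\sigma(x)$ be the set of maximizers defining $G(x)$. The sets $\sigma(x)$ are exactly the simplices of $T$. For $\sigma\in T$, the polyhedron
$$C_\sigma=\{x\mid\sigma\subseteq\sigma(x)\}$$
has dimension $n-\dim\sigma$. We write $C_a$ for $C_{\{a\}}$; its facets are the $C_e$ for the edges $e\ni a$. For an $n$-simplex $\Delta$, the set $C_\Delta$ is a single point $v_\Delta$.

Comparing $a$ with $a\pm w$ in the definition of $G$ gives
$$x\in C_a,\quad a\pm w\in A\quad\Longrightarrow\quad|\langle w,x\rangle|\le2\varepsilon. \tag{5.1}$$
In particular,
$$C_{a^\circ}\subseteq[-2\varepsilon,2\varepsilon]^n. \tag{5.2}$$

**Lemma 5.2** *For $a\in A$, a finite union of translates of $C_a$ contains no line.*

*Proof.* Since $Q$ is full-dimensional, a given line has a direction $r$ with $\langle b-a,r\rangle>0$ for some $b\in A$. Far enough in this direction, $b$ gives a larger value than $a$ for each of the finitely many translates. □

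**Lemma 5.3** *For every $d\in\mathbf Z^n-\{\mathbf 0\}$ there is $z$ such that $\sigma(z)$ and $\sigma(z-d)$ are crossing edges.*

*Proof.* The integers $\eta_t=\langle w_t,d\rangle$, $t=0,\dots,n$, are not all equal. Since $n\ge3$, there are four distinct indices $i,j,i',j'$, in this cyclic order, with $\eta_i>\eta_j$. Define $y\in\mathbf R^{n+1}$ by
$$y_i=y_{i'}=0,\qquad y_j=-\tfrac12,\qquad y_{j'}=-\tfrac12-\eta_j+\eta_{j'},$$
and put $y'=y-\eta$. Choose the remaining components of $y$ to be integers such that, both in $y$ and in $y'$, they are distinct and smaller than these four. Then
$$y_i=y_{i'}>y_j,\qquad y'_j=y'_{j'}>y'_i.$$

The only other possible tie in $y$ is $y_j=y_{j'}$. This tie never gives the maximum on an arc, since an arc containing $j$ and $j'$ contains $i$ or $i'$. So on every arc the set of maximizers of $y$ is a singleton or $\{i,i'\}$. The latter occurs on the arc from $i$ to $i'$ through $j$. In the same way, the set of maximizers of $y'$ on every arc is a singleton or $\{j,j'\}$, and the latter occurs.

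Let $z_0\in\frac12\mathbf Z^n$ satisfy $\langle w_t,z_0\rangle=y_t-y_0$ for all $t$. A face of a Minkowski sum is the sum of the corresponding faces. Hence $z_0$ and $z_0-d$ are maximized over $Q$ on edges $E$ and $E'$ parallel to $w_i-w_{i'}=\pm\chi_X$ and $w_j-w_{j'}=\pm\chi_Y$, respectively. The intervals $X$ and $Y$ cross because the two pairs of indices interlace.

Take consecutive lattice points $a,b$ on $E$ and $a',b'$ on $E'$. Using one coordinate in $X-Y$ and one in $Y-X$, choose $u$ with $\|u\|_1\le4\varepsilon$ and
$$\langle a-b,u\rangle=\ell(a)-\ell(b),\qquad\langle a'-b',u\rangle=\ell(a')-\ell(b').$$
Put $z=z_0+u$. For $c\in A-E$, half-integrality gives $\langle a-c,z_0\rangle\ge1/2$, and therefore
$$\langle a-c,z\rangle-\ell(a)+\ell(c)\ge\tfrac12-4D\varepsilon-2\varepsilon>0.$$
Thus $\sigma(z)\subseteq E$. The values of $\ell$ along $E$ form a strictly convex sequence, and the consecutive points $a,b$ give equal values at $z$. Hence $\sigma(z)=\{a,b\}$. Likewise $\sigma(z-d)=\{a',b'\}$. □

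To describe summands locally we use a theorem of Padrol–Pilaud–Poullot [9, Theorem 2.5]. In terms of support functions it reads as follows. Let $\Gamma$ be a graph on $A$, and consider the functions on $\mathbf R^A$ that are linear on each closed chamber of the hyperplanes $t_a=t_b$, $\{a,b\}\in\Gamma$. Then the functions $\max_{a\in\sigma}t_a$, for the nonempty cliques $\sigma$ of $\Gamma$, form a basis of this space.

**Lemma 5.4** *Let $\Gamma$ be a graph on $A$ in which every forest has linearly independent edge vectors. Let $\varphi:\mathbf R^n\to\mathbf R$ be linear on each closed chamber of the hyperplanes $(a-b)^\perp$, $\{a,b\}\in\Gamma$. Then $\varphi$ is a linear function plus $\sum c_\sigma m_\sigma$, where $\sigma$ runs over the cliques with $|\sigma|\ge2$. The coefficients $c_\sigma$ are unique.*

*Proof.* Let $L$ be the intersection of the hyperplanes, and let $L'\subseteq\mathbf R^A$ consist of the vectors constant on each component of $\Gamma$. The map $\Phi(u)=(\langle a,u\rangle)_{a\in A}$ induces an injection $\mathbf R^n/L\to\mathbf R^A/L'$. It is surjective because a spanning forest has independent edge vectors.

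After subtraction of a linear function, $\varphi$ is invariant under translation by $L$. It is then the composition of $\Phi$ with a function to which the quoted theorem applies. This gives the expansion.

For uniqueness, let $\psi(t)=\sum_{|\sigma|\ge2}c_\sigma\max_{a\in\sigma}t_a$, and suppose that $\psi\circ\Phi$ is linear. The function $\psi$ is linear on $L'$ and satisfies $\psi(t+t')=\psi(t)+\psi(t')$ for $t'\in L'$. Since $\mathbf R^A=\operatorname{im}\Phi+L'$, it is linear. The quoted theorem now gives $c_\sigma=0$ for all $\sigma$. □

**Summands of a sum of translates.** Let $P\subset\mathbf Z^n$ be finite and nonempty, and put $F(x)=\sum_{p\in P}G(x-p)$. We call the domains of linearity of $F$ its *regions*. They are the full-dimensional sets of the form $\bigcap_{p\in P}(C_{a_p}+p)$ with $a_p\in A$. Let $\mathcal H$ be the space of functions $\mathbf R^n\to\mathbf R$ that are affine on every region.

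**Lemma 5.5** *Every $h\in\mathcal H$ is an affine function plus $\sum_{p\in P}c_pG(x-p)$, with unique coefficients $c_p$. If $h$ is convex on $p+[-1,1]^n$, then $c_p\ge0$.*

For a single translate this is in the spirit of the classical indecomposability argument for polytopes with triangular faces [11]. The difficulty here is that many translates bend along the same hyperplanes.

*Proof.* Near any $z$, the function $u\mapsto h(z+u)-h(z)$ coincides with a function to which Lemma 5.4 applies for the graph $\Gamma_z$. Denote its coefficients by $c_\sigma(z)$, and put $c_\sigma(z)=0$ if $\sigma$ is not a clique of $\Gamma_z$. Throughout, $|\sigma|\ge2$.

Lemma 5.4 also applies to the subgraph of $\Gamma_z$ formed by the edges $e$ with $z\in C_e+P$. By uniqueness,
$$c_\sigma(z)\ne0\quad\Longrightarrow\quad z\in C_a+P\ \text{ for every }a\in\sigma. \tag{5.3}$$
For small $u$, the graph $\Gamma_{z+u}$ consists of the edges of $\Gamma_z$ orthogonal to $u$. Expanding each $m_\tau$ around $u$ therefore gives
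$$c_\sigma(z+u)=\sum_{\tau:\ \tau^u=\sigma}c_\tau(z). \tag{5.4}$$
By unimodularity, an $n$-simplex $\Delta$ is a clique of $\Gamma_z$ exactly when $z\in v_\Delta+\mathbf Z^n$.

**Claim 1** For each $p\in\mathbf Z^n$, the number $c_\Delta(v_\Delta+p)$ is the same for all $n$-simplices $\Delta\in T$.

*Proof.* It suffices to compare adjacent simplices $\Delta=\sigma\cup\{b\}$ and $\Delta'=\sigma\cup\{b'\}$. Let $r$ be the primitive integer normal of $\sigma$ pointing to the side of $b'$. Then $v_{\Delta'}=v_\Delta+\theta r$ with $\theta>0$. Take $a$ and $w$ from Lemma 5.1. Both $v_\Delta$ and $v_{\Delta'}$ lie in $C_a$, so (5.1) gives $\theta\le4\varepsilon<1/5$.

Put $z(t)=v_\Delta+p+tr$ and $\gamma(t)=c_\sigma(z(t))$. The only simplices of $T$ properly containing $\sigma$ are $\Delta$ and $\Delta'$. They are cliques of $\Gamma_{z(t)}$ exactly for $t\in\mathbf Z$ and for $t\in\theta+\mathbf Z$, respectively. By (5.4), $\gamma$ is constant between consecutive such values of $t$, and
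$$\gamma(0+)-\gamma(0-)=c_\Delta(v_\Delta+p),\qquad\gamma(\theta-)-\gamma(\theta+)=c_{\Delta'}(v_{\Delta'}+p). \tag{5.5}$$

On each of the intervals $(\theta-1,0)$ and $(\theta,1)$, the value $\langle w,z(t)\rangle$ sweeps an interval of length greater than $4/5$. At some point it is therefore farther than $2\varepsilon$ from every integer. By (5.1), that point is not in $C_a+\mathbf Z^n$, and (5.3) shows that $\gamma$ vanishes there. Hence $\gamma=0$ on both intervals. Both numbers in (5.5) thus equal the value of $\gamma$ on $(0,\theta)$. □

Call this common number $c_p$. If $c_p\ne0$, apply (5.3) to some $\Delta\ni a^\circ$. It gives $v_\Delta+p\in C_{a^\circ}+P$, so $p\in P$ by (5.2).

For the function $G(x-q)$ with $q\in P$, the expansion at $z$ is just $m_{\sigma(z-q)}$. Its number $c_p$ is thus $1$ for $p=q$ and $0$ otherwise. This proves uniqueness. Subtracting $\sum_pc_pG(x-p)$ from $h$ reduces existence to the next claim.

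**Claim 2** If all $c_p$ vanish, then $h$ is affine.

*Proof.* We show $c_\sigma\equiv0$ by downward induction on $\dim\sigma$. The case $\dim\sigma=n$ is the hypothesis. Let $\dim\sigma<n$ and suppose $c_\sigma(z)\ne0$. By (5.4) and the induction hypothesis, $c_\sigma$ is locally constant, hence constant, on a line through $z$ orthogonal to $\sigma$. By (5.3), this line lies in $C_a+P$ for $a\in\sigma$, contrary to Lemma 5.2. Thus $h$ is locally affine everywhere. □

It remains to prove the statement on signs. Take an edge $e\ni a^\circ$ of $T$ and a generic point $z$ of $C_e+p$. All edges of $\Gamma_z$ are then parallel to $e$, so (G2) shows that $e$ is its only edge. By (5.2), $z\notin C_e+q$ for $q\in P-\{p\}$. Near $z$, therefore, $h$ is an affine function plus $c_pm_e(x-z)$. Convexity near $z$ gives $c_p\ge0$. □

**Passage to the integer lattice.** Let $d_0$ be a common denominator of the values of $\ell$. Let $d_1$ be a positive common multiple of the nonzero determinants of $n\times n$ matrices with entries in $\{0,1\}$. Put
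$$s=(n+1)d_0d_1,\qquad K_0=(n+2)!,\qquad K=sK_0,$$
$$g(x)=sG(x/s)=(s\ell)^*(x)\qquad(x\in\mathbf Z^n).$$
By (F2), $g$ is an integer-valued M♮-convex function.

Let $P\subseteq[-m,m]^n$ and $B_0=[-K_0m,K_0m]^n$. Every nonempty intersection of sets $C_\sigma+p$ with $p\in P$ has a vertex, by Lemma 5.2. Each such vertex solves a nonsingular $\{0,1\}$-system whose right-hand sides lie in $d_0^{-1}\mathbf Z$ and have absolute value at most $nm+1$. By Cramer's rule, its coordinates are at most $n!(nm+1)<K_0m$ in absolute value. Hence:

- **(B1)** Every nonempty intersection of sets $C_\sigma+p$, $p\in P$, meets the interior of $B_0$.
- **(B2)** For each region $\Omega$, the polytope $\Omega\cap B_0$ is full-dimensional and has its vertices in $(d_0d_1)^{-1}\mathbf Z^n$.

Now let $B=sB_0$, and suppose that $f_P+\delta_B=f_1+\dots+f_k$ with M♮-convex terms. We may restrict each $f_i$ to $B$. The functions $h_i(x)=\overline{f_i}(sx)/s$ are convex on $B_0$, and their sum equals $F$ on $B_0\cap s^{-1}\mathbf Z^n$.

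Fix a region $\Omega$, and let $o$ be the centroid of $n+1$ affinely independent vertices of $\Omega\cap B_0$. By (B2), $o$ and all the vertices lie in $s^{-1}\mathbf Z^n$. Being an interior point, $o$ is a convex combination $\sum_v\alpha_vv$ of all the vertices with positive weights. The inequalities
$$h_i(o)\le\sum_v\alpha_vh_i(v)\qquad(i=1,\dots,k)$$
add up to an equality, since $F$ is affine on $\Omega$. So each is an equality. An affine function supporting $h_i$ at $o$ then agrees with $h_i$ at every vertex, and hence on all of $\Omega\cap B_0$.

Extend each of these affine pieces to the whole of its region. By (B1), the extensions agree wherever two regions meet. We obtain $h_i\in\mathcal H$ with $\sum_ih_i=F$. Lemma 5.5 now gives
$$h_i(x)=\text{affine}+\sum_{p\in P}c_{ip}G(x-p),\qquad c_{ip}\ge0,\qquad\sum_ic_{ip}=1. \tag{5.6}$$

Suppose that $c_{ip}>0$ and $c_{iq}>0$ for some $p\ne q$. By Lemma 5.3 with $d=q-p$, there are crossing edges $e,e'$, parallel to $\chi_X,\chi_Y$, such that $(C_e+p)\cap(C_{e'}+q)$ has dimension $n-2$. By (B1), we can take a generic point $z$ of this intersection in the interior of $B_0$.

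All edge vectors of $\Gamma_z$ then lie in the span of $\chi_X$ and $\chi_Y$. The only nonzero $\{0,1\}$-vectors in this span are $\chi_X$ and $\chi_Y$. So each $\sigma(z-p')$, $p'\in P$, is a vertex or an edge parallel to one of these two vectors. By (5.6), $h_i$ has a crossing at $z$. Then $\overline{f_i}$ has a crossing at $sz$, contrary to Lemma 2.1 (i).

Thus each $h_i$ has at most one positive coefficient. Since $\sum_ic_{ip}=1$ for every $p$, we get $k\ge|P|$. The definition of $f_P$ gives a representation with $|P|$ terms. This proves the theorem for the bounded box.

For $B=\mathbf R^n$, apply this result with every $m'\ge m$ in place of $m$. The functions $h_i\in\mathcal H$ so obtained do not depend on $m'$, because by (B2) they are determined by the values of $f_i$ on $sB_0$. The same conclusions therefore hold on all of $\mathbf Z^n$. □

### 5.2 Proof of Theorem 3.4

We use $Q,A,g,s$ from Section 5.1 with $n=3$. Choose distinct $p_1,\dots,p_k\in\mathbf Z^3$ in general position for $k$ copies of $Q$. For a positive integer $t$, put
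$$f_t(x)=\sum_{j=1}^kg(x-stp_j).$$
By Theorem 3.1, $\mu(f_t)=k$.

Suppose that for infinitely many $t$ the restriction of $f_t$ to some cube $x_t+\{0,\dots,R\}^3$ is not $\mathrm M_2^\natural$-convex. Consider the quantities
$$\rho_{jt}(a)=\max_{b\in A}\langle b-a,\ x_t-stp_j\rangle.$$
Pass to a subsequence along which, for every $j$ and $a\in A$, this quantity is either bounded or tends to infinity. Let $A_j\neq\emptyset$ be the set of $a$ for which it is bounded, and let $Q_j$ be the smallest face of $Q$ containing $A_j$.

The function $\rho_{jt}$ is affine and nonnegative on $Q$. It stays bounded at the centroid of $A_j$, which is a relative interior point of $Q_j$. Hence it stays bounded on all of $Q_j$. It follows that $\langle u,x_t-stp_j\rangle$ is bounded for every $u$ in the direction space $U_j$ of $Q_j$.

If $u_j\in U_j$ and $\sum_ju_j=\mathbf 0$, then $t\sum_j\langle u_j,p_j\rangle$ is bounded, so $\sum_j\langle u_j,p_j\rangle=0$. By (2.1), the sum of the $U_j$ is direct. Therefore $\sum_j\dim Q_j\le3$.

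For large $t$, only points of $A_j$ attain the maximum defining $g(x-stp_j)$ on the cube. The terms with $\dim Q_j=0$ are thus affine there. If at most two other terms remain, the restriction is $\mathrm M_2^\natural$-convex.

Otherwise exactly three remain, and their faces $Q_j$ are edges with distinct directions $\chi_{X_j}$. Each of these terms is a linear function plus a convex function of $x(X_j)$. Edges of $Q$ are parallel to differences of the $w_i$, so the $X_j$ are intervals of $\{1,2,3\}$. The only crossing pair of intervals is $\{1,2\},\{2,3\}$. By (F3), two of the three terms have an M♮-convex sum, and the restriction is again $\mathrm M_2^\natural$-convex. This is a contradiction.

So for large $t$ all the restrictions of $f_t$ are $\mathrm M_2^\natural$-convex. By (F4), the local convex extension of $f_t$ is convex on each cube $x+[0,R]^3$ with $x\in\mathbf Z^3$. Since $R\ge2$, the interiors of these cubes cover $\mathbf R^3$. The extension is therefore convex, and $f_t$ is integrally-convex. □

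### 5.3 Proof of Lemma 4.2

For each pair $i\neq j$, the hypothesis asks for a solution $z$ of two independent linear equations and some strict inequalities. It is therefore stable under small perturbations of the $p_j$, and also under a common positive scaling. We may thus assume that the $p_j$ are integer vectors in general position for the polytopes $\operatorname{conv}\Delta_j$.

Let $f$ be the convolution of the $k$ L♮-convex functions $\delta_{\Delta_j}+\langle p_j,\cdot\rangle$. Then
$$f^*=\sum_jH_j,\qquad H_j(x)=m_{\Delta_j}(x-p_j).$$
Suppose also that $f=f_1\square\cdots\square f_r$ with L♮-convex terms. Their domains are bounded, and $f^*=\sum_if_i^*$. Each $h=f_i^*$ is convex, so it is affine on every convex set on which $f^*$ is affine.

By (2.1), the direction spaces of the faces $\Delta_j^{z-p_j}$ form a direct sum at every $z$. Put $d(z)=\sum_j\dim\Delta_j^{z-p_j}$. The points with $d(z)\ge3$ lie in finitely many affine subspaces of codimension at least three.

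For an edge $e$ of $\Delta_j$, call $\{z\mid\Delta_j^{z-p_j}=e\}$ a *wall* of $H_j$. At a point of this wall with $d(z)=1$, the gradient of $h$ jumps by a nonnegative multiple of the jump of the gradient of $H_j$. Call this multiple the *weight*.

Around a point with $d(z)=2$, the jumps of the gradient of $h$ add up to zero. There are two cases.

- Two walls belonging to different $H_j$ pass through each other. Their edge vectors are independent, so neither weight changes across the intersection.
- The three walls of a triangle of one $\Delta_j$ meet. Their edge vectors satisfy only one linear relation up to scale, so the three weights are equal.

Deleting the points with $d(z)\ge3$ does not disconnect a wall, so the weight is constant on each wall. The second case occurs for every triangle of $\Delta_j$, so all walls of $H_j$ have the same weight $c_{ij}\ge0$. The function $h-\sum_jc_{ij}H_j$ then has no gradient jumps. Consequently
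$$f_i^*=\text{affine}+\sum_jc_{ij}H_j,\qquad\sum_ic_{ij}=1.$$

Suppose $c_{ij}>0$ and $c_{ij'}>0$ with $j\ne j'$. By hypothesis, two walls of $H_j$ and $H_{j'}$ with crossing edges intersect. At a generic point of the intersection we have $d(z)=2$, so $f_i^*$ has a crossing there. This contradicts Lemma 2.1 (ii). Hence each $i$ has at most one positive coefficient $c_{ij}$, and $r\ge k$. □
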